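# A $(2+\epsilon)$-Approximation for Knapsack Center in Planar Graphs and Three-Dimensional Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Knapsack Center* (KC) problem, every point of a finite metric space has a weight. The goal is to choose centers of total weight at most 1 that minimize the largest distance from a point to its nearest center. The *robust* version (RKC) may ignore $z$ points. The approximation ratio 3, obtained for KC by Hochbaum and Shmoys in 1986, is optimal in general metrics. It is also the ratio approached by the coreset algorithms of Pietracaprina, Pucci and Soldà on low-dimensional data.

For all fixed $\epsilon>0$ and $z\ge0$, we give deterministic polynomial-time $(2+\epsilon)$-approximations in edge-weighted planar graphs and in every normed space of dimension at most three. The weights and the number of centers are arbitrary, and the budget is never exceeded. For planar graphs and the rectilinear plane, this determines the approximation threshold: unless $P=NP$, no ratio below 2 is possible, and no ratio below 3 is possible once $z$ is part of the input. In the normed case, we also obtain the ratio $2+\epsilon$ in MapReduce and Streaming.

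## 1 Introduction

The $k$-center problem treats all centers as equally expensive, and its best possible approximation ratio is 2. In facility location, however, sites usually have different costs, and the planner has a budget. This leads to the KC problem, also known as weighted $k$-center or $k$-center with costs. In general metrics, the costs raise the best possible ratio from 2 to 3 [5, 16].

Pietracaprina, Pucci and Soldà [19] studied KC with outliers on data of low doubling dimension. They use the dimension to shrink the input to a small coreset, and then run a general-purpose 3-approximation on it. Their reduction loses almost nothing, so the factor 3 comes entirely from the last step, which ignores the geometry.

This raises a basic question: do costs still make the problem harder to approximate on a map, on a planar network, or in physical space? We show that in these spaces the ratio 2 can be approached with arbitrary costs.

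### 1.1 Previous work

Hochbaum and Shmoys [16] gave a 3-approximation for KC, and Chuzhoy et al. [5] proved that it is optimal in general metrics. For RKC, Chen et al. [4] achieved ratio 3 with a small budget violation, which Chakrabarty and Negahbani [2] removed. Streaming and MapReduce algorithms appear in [17, 19].

For the related $k$-supplier problem in Euclidean space, Nagarajan, Schieber and Shachnai [18] achieved ratio $1+\sqrt3\approx2.73$ by a reduction to edge cover. Minimum-weight edge covers give the same ratio for Euclidean KC. To our knowledge, no ratio below 3 was known for KC in planar graphs or in the $\ell_1$ plane.

Better radii are known when the requirements are relaxed. Bicriteria schemes for center problems approximate the radius within $1+\epsilon$ but exceed the budget by a factor $1+\epsilon$. They exist for planar graphs [10, 13] and for low-dimensional spaces [7, 8]. Other schemes respect the budget but take time exponential in the number of centers [12, 19].

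We use the shifting technique of Baker [1] and of Hochbaum and Maass [15], and the embedding theorem of Fox-Epstein, Klein and Schild [13]. Replacing a center by a cheaper nearby point goes back to [16], and keeping the cheapest point of each small cluster is the coreset idea of [17, 19]. The tight sets of Section 4 are a local form of the Dulmage–Mendelsohn decomposition [9].

### 1.2 Our contribution

Our main result (Theorem 5.1) is a polynomial-time $(2+\epsilon)$-approximation for KC, and for RKC with any fixed number of outliers. The table summarizes the situation, omitting arbitrarily small additive terms.

| Space | Previous ratio for KC | This paper | Optimal unless $P=NP$ |
|---|---|---|---|
| Edge-weighted planar graphs | 3 | 2 | yes |
| $\mathbb R^2$ and $\mathbb R^3$ with $\ell_1$ or $\ell_\infty$ | 3 | 2 | yes |
| Euclidean $\mathbb R^2$ and $\mathbb R^3$ | $1+\sqrt3$ | 2 | not claimed |

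The upper bound holds for every other norm on $\mathbb R^3$ as well. Some restriction on the outliers is necessary: if $z$ is part of the input, the threshold in the first two rows is 3 (Theorem 5.2).

The difficulty is the exact budget. Shifting cuts an instance into tractable pieces at the price of a small fraction of the optimal weight, and any such loss can make the solution infeasible. Doubling the radius allows some savings, since a center can be replaced by a cheaper neighbor, and two centers by a common neighbor. But these savings may be tiny, or zero.

We show how to cut the instance at a price that is a small fraction *of the savings*. Along each cut, we replace the points to be covered by a set of *anchors*, such that no locally cheap point is close to two of them. A locally cheap center is then needed on only one side of the cut. Where anchors do not suffice we buy extra centers, and we charge their weight to savings available in the optimal solution.

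In three dimensions the cuts are too large to be anchored in one piece, so independently computed anchor sets must overlap. An alternating-path argument shows that two overlapping anchor sets can be split consistently, unless they reveal a further saving.

Section 2 contains definitions and tools. Sections 3 and 4 treat planar graphs and normed spaces, respectively. Section 5 derives the approximation thresholds, Section 6 gives the MapReduce and Streaming algorithms, and Section 7 discusses what remains open.

## 2 Preliminaries

### 2.1 Definitions of the problems

**Definition 2.1.** An instance of **RKC** consists of a set $V$ of $n$ points with a metric $d$, weights $w(v)\in[0,1]$, and an integer $0\le z<n$. A set $S\subseteq V$ is *feasible* if $w(S)=\sum_{v\in S}w(v)\le1$. Its *cost* is the least $r$ such that all but at most $z$ points of $V$ are within distance $r$ of $S$. The goal is a feasible set of minimum cost. The case $z=0$ is **KC**.

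In the version with multiplicities (**RKCM**) of [19], each point has a positive integer multiplicity, and $z$ bounds the total multiplicity of the ignored points.

An *$R$-cover* is a set $S\subseteq V$ such that every point of $V$ is within distance $R$ of $S$. We write $\omega(R)$ for the minimum weight of an $R$-cover.

Until the end of Section 4, we fix $R>0$ and a constant $\epsilon\in(0,1/2]$, and put
$$R'=(1+\epsilon)R.$$
Our aim is a $(2+O(\epsilon))R$-cover of weight at most $\omega(R)$.

### 2.2 Planar metrics

In a *planar instance*, $V$ is a subset of the vertices of a given connected planar graph with positive edge lengths, and $d$ is the shortest-path distance.

**Theorem 2.2** ([13]). *For every fixed $\delta>0$, an edge-weighted planar graph of diameter $\Delta$ can be embedded in polynomial time into an edge-weighted graph of treewidth $\mathrm{poly}(1/\delta)$, so that no distance decreases and no distance increases by more than $\delta\Delta$.*

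Fix a vertex $o$. The *layer* of a point $v$ is $\lfloor d(o,v)/R\rfloor$, and the *window* $V[i,j]$ consists of the points of $V$ in layers $i,\dots,j$. For an integer $h$, the layers of two points within distance $hR$ differ by at most $h$.

**Lemma 2.3.** *For a window of constantly many layers, one can compute in polynomial time a graph of constant treewidth that contains the window and whose metric $\tilde d$ satisfies*
$$d(u,v)\le r\ \Longrightarrow\ \tilde d(u,v)\le r+\epsilon R\ \Longrightarrow\ d(u,v)\le r+\epsilon R$$
*for all $u,v$ in the window and all $r\le3R$.*

*Proof.* Let the window be $V[i,j]$. Delete the vertices farther than $(j+5)R$ from $o$. The vertices closer than $(i-4)R$ to $o$, if there are any, induce a connected subgraph. Contract it to one vertex, and give length $4R$ to all edges at that vertex.

The resulting graph is planar. Following shortest paths toward $o$ shows that its diameter is $O(R)$. Every path of length at most $4R$ that starts in the window survives, and every path through the new vertex has length at least $8R$. Hence the old and new distances between two points of the window agree whenever either is at most $4R$. Now apply Theorem 2.2 with additive error $\epsilon R$. ∎

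### 2.3 Covering and packing in bounded treewidth

The next lemma is a routine dynamic program. We include the proof because it mixes two kinds of constraints.

**Lemma 2.4.** *Consider a connected edge-weighted graph of constant treewidth with a set of weighted candidate vertices. We seek disjoint sets $P,A$ of candidates, subject to given constraints of two kinds:*

- *some vertex of $P\cup A$ is within distance $r_x$ of the vertex $x$;*
- *at most one vertex of $A$ is within distance $r'_x$ of the vertex $x$.*

*If a solution exists, one minimizing $w(P)$ can be found in polynomial time. The same holds if $A$ is required to be empty.*

*Proof.* Label each vertex $x$ with three items: its membership in $P$ or $A$, a candidate $f(x)$ or a blank, and a set $g(x)$ of at most two candidates. Say that $x$ *accounts for* $u$ if $u\in g(x)$, or if $g(x)$ has two elements that are no farther from $x$ than $u$ is. Impose the following rules.

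1. If $f(x)=x$, then $x\in P\cup A$. If $f(x)$ is a candidate $u\ne x$, then the parent of $x$ in a fixed shortest-path tree rooted at $u$ also has $f$-label $u$.
2. Every $x\in A$ accounts for itself. Every vertex accounts for all elements of $g(y)$, for each of its neighbors $y$.
3. For a constraint of the first kind, $f(x)$ is a candidate within distance $r_x$ of $x$. For one of the second kind, $g(x)$ does not have two elements within distance $r'_x$ of $x$.

A solution yields a valid labeling. Take for $f(x)$ the nearest vertex of $P\cup A$, breaking ties by a fixed order. Take for $g(x)$ the two nearest vertices of $A$, or all of $A$ if $|A|\le1$.

Conversely, consider a valid labeling. By Rule 1, every nonblank $f(x)$ lies in $P\cup A$, so the constraints of the first kind hold.

We claim that every $x$ accounts for every $u\in A$. Use induction along a shortest path from $u$, and let $y$ precede $x$ on it. If $u\in g(y)$, Rule 2 applies. Otherwise $g(y)$ has two elements no farther from $y$ than $u$ is, and hence no farther from $x$ than $u$ is. The vertex $x$ accounts for both, so it accounts for $u$. The claim and Rule 3 give the constraints of the second kind.

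There are polynomially many labels, and each rule involves one vertex or one edge. Dynamic programming over a tree decomposition therefore finds a cheapest valid labeling in polynomial time. ∎

## 3 Anchor-based strategy for planar graphs

We first identify the savings that an optimal cover offers when the radius is doubled. We then show that the price of anchoring a cut is bounded in terms of these savings, and finally choose the cuts by shifting.

Call $v\in V$ *light* if $w(v)\le\frac32w(u)$ for every $u\in V$ within distance $R'$ of $v$, and *heavy* otherwise. Let $S$ be an $R$-cover of weight $\omega(R)$. The set $S$, and the set $X$ in the next lemma, are used only in the analysis.

**Lemma 3.1.** *There is a set $X\subseteq S$, partitioned into* blocks *of one or two points, such that:*

1. *every block has a* substitute *in $V$, which is within distance $R'$ of each point of the block and has at most $3/4$ of the block's weight;*
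2. *$X$ contains every heavy point of $S$;*
3. *no light point is within distance $R'$ of two points of $S\setminus X$.*

*Proof.* Make each heavy point of $S$ a block. By definition, it has a substitute with less than $2/3$ of its weight.

Next, while some light point $v$ is within distance $R'$ of two points $s,s'\in S$ that are not yet in blocks, make $\{s,s'\}$ a block with substitute $v$. We have
$$w(v)\le\tfrac32\min\{w(s),w(s')\}\le\tfrac34\bigl(w(s)+w(s')\bigr).$$
When the process stops, the third property holds. ∎

For an integer $i$, the *band* at $i$ is the window $V[i-1,i+2]$.

**Lemma 3.2.** *For every $i$, one can compute in polynomial time sets $P_i,A_i\subseteq V[i-2,i+3]$ such that:*

- **A1.** *every point of the band at $i$ is within distance $R'$ of $P_i\cup A_i$;*
- **A2.** *no light point is within distance $R$ of two points of $A_i$;*
- **A3.** *$w(P_i)\le w(X\cap V[i-2,i+3])$.*

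*Proof.* Apply Lemma 2.3 to $V[i-3,i+4]$. In the metric $\tilde d$, apply Lemma 2.4 with candidate set $V[i-2,i+3]$ and the following constraints. Each point of the band must be within $R'$ of $P\cup A$. Each light point of $V[i-3,i+4]$ must have at most one point of $A$ within $R'$.

By Lemma 2.3 with $r=R$, every solution satisfies A1 and A2. By the same lemma and Lemma 3.1(3), the pair
$$P=X\cap V[i-2,i+3],\qquad A=(S\setminus X)\cap V[i-2,i+3]$$
is a solution. An optimal solution therefore satisfies A3. ∎

The algorithm tries each shift $s\in\{0,\dots,99\}$ as follows, and returns the output of least weight. Empty windows are skipped.

1. Call the integers $i\equiv s\pmod{100}$ *cuts*, and compute $P_i$ and $A_i$ for each cut. The points of these sets $A_i$ are the *anchors*. The points outside the bands of all cuts are the *clients*.
2. For each cut $i$, consider the *slab* $V[i+1,i+100]$. Its *demands* are the anchors and the clients that it contains. Let $\tilde d$ be the metric of Lemma 2.3 for $V[i-2,i+103]$. Using Lemma 2.4, find a minimum-weight subset $T_i$ of this window that is within $\tilde d$-distance $R'$ of each anchor of the slab, and within $\tilde d$-distance $2R'$ of each client of the slab.
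3. Output the union of $P_i\cup T_i$ over all cuts $i$.

Lemma 2.3, with $r=R$ and with $r=R+R'$, gives two properties of $T_i$.

- **P1.** In the metric $d$, each anchor of the slab is within $R'$ of $T_i$, and each client is within $2R'$ of $T_i$.
- **P2.** We have $w(T_i)\le w(Y)$ for every $Y\subseteq V$ that is within $d$-distance $R$ of each anchor of the slab and within $R+R'$ of each client.

For P2, note that $R+R'\le3R$, so the points of $Y$ outside the window can be discarded.

**Theorem 3.3.** *On a planar instance, the algorithm runs in polynomial time and returns a $(2+2\epsilon)R$-cover of weight at most $\omega(R)$.*

*Proof.* The running time follows from the preceding lemmas. By P1, every client is within $2R'$ of the output. By A1, every other point is within $R'$ of some $P_i$ or of an anchor, and every anchor is within $R'$ of the output. Thus each shift gives a $2R'$-cover. It remains to find a shift whose output has weight at most $w(S)$.

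*Choice of the shift.* Call a block *near* if it meets $V[i-3,i+4]$ for some cut $i$, and *far* otherwise. The points of a block are within $2R'\le3R$ of each other, so their layers differ by at most 3. Hence a block is near for at most 11 of the 100 shifts. Since $11/100<1/9$, there is a shift for which the total weights of the near and far blocks satisfy
$$w_{\rm far}\ge8\,w_{\rm near}.$$
Fix this shift. By A3, $\sum_iw(P_i)\le w_{\rm near}$.

*Splitting $S$ among the slabs.* Let $S_i$ consist of the points of $S$ within distance $R$ of a demand of the slab $V[i+1,i+100]$. Since $S$ covers all of $V$, including the anchors, every demand of the slab is within $R$ of $S_i$.

A point $t\in S$ belongs to at most two of the sets $S_i$, and these correspond to consecutive slabs. Suppose $t$ is within $R$ of demands on both sides of the cut $i$. Their layers differ by at most 2, so both lie in the band at $i$. They are therefore two distinct points of $A_i$. By A2, $t$ is heavy, so $t\in X$. Moreover $t\in V[i,i+1]$, so its block is near. Consequently
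$$\sum_iw(S_i)\le w(S)+w_{\rm near}.$$

*Collecting the savings.* A far block lies in a single slab, because its layers differ by at most 3 and it avoids the eight layers around each cut. Its points are clients of that slab, so the block is contained in the corresponding $S_i$. None of its points is within $R$ of an anchor.

Replace every far block by its substitute. The anchors remain within $R$ of the modified sets, and the clients are within $R+R'$. The total weight decreases by at least $w_{\rm far}/4$. By P2, the output has weight at most
$$\sum_iw(P_i)+\sum_iw(T_i)\le w(S)+2w_{\rm near}-\tfrac14w_{\rm far}\le w(S).\qquad∎$$

**Remark.** Planarity is used only to apply Theorem 2.2 to a minor of the input graph. Chang et al. [3] prove the same embedding statement, with treewidth bounded by a function of $\delta$, for graphs excluding a fixed apex graph as a minor. Theorem 3.3 therefore holds for these classes, which include graphs of bounded genus.

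## 4 Anchor-based strategy for three-dimensional normed spaces

Let $V\subset\mathbb R^3$, with distances given by a fixed norm that can be evaluated in constant time. Lower dimensions are special cases. We now cut in two directions, and anchor the cuts tile by tile. The main task is to divide the anchors among the pieces in the places where two tiles meet.

### 4.1 Discretization

After scaling the coordinates, we may assume $\|x\|_\infty\le\|x\|\le C\|x\|_\infty$ for a constant $C$. Scan $V$ by nondecreasing weight, and keep a point if it is farther than $\epsilon R$ from all points kept so far. Let $G$ be the graph on the kept points whose edges join the pairs at distance at most $R'$.

We write $B(v,r)$ for the set of vertices within $r$ hops of $v$ in $G$. We also write $N[v]=B(v,1)$ and $N[X]=\bigcup_{v\in X}N[v]$. Throughout this section, a vertex counts as one of its own neighbors.

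Every point of $V$ is within $\epsilon R$ of a kept point of no larger weight. Hence $G$ has a dominating set $S$ with $w(S)\le\omega(R)$, which we fix for the analysis. Also, a set within two hops of every vertex of $G$ is a $(2+3\epsilon)R$-cover of $V$. It suffices to find such a set of weight at most $w(S)$.

A volume argument gives an integer $M=O(\epsilon^{-3})$ such that $|B(v,10)|\le M$ for all $v$. Put
$$\gamma=\frac1{16M^2},\qquad L=2^{16}M^6.$$

The *position* of a vertex $v=(v_1,v_2,v_3)$ is $\varphi(v)=(\lfloor v_1/R'\rfloor,\lfloor v_2/R'\rfloor)$. Distances between positions are measured in $\ell_\infty$, so one hop changes the position by at most 1.

Consider the vertices whose positions lie in a square of constant side. Only $O(1)$ of them have their third coordinate in any given interval of length $R'$. Suppose that each of these vertices must choose one of $O(1)$ states, that costs are additive, and that every constraint involves vertices within $O(1)$ hops of each other. Dynamic programming along the third coordinate solves such a problem exactly, in polynomial time and linear space. We call this procedure a *sweep*.

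### 4.2 Anchors and savings

In this section, a vertex $v$ is *light* if $w(v)\le(1+\gamma)w(u)$ for all $u\in N[v]$. A set is *scattered* if all its members are light and no light vertex has two neighbors in it.

Partition $\mathbb Z^2$ into the *tiles* $[30i,30i+29]\times[30j,30j+29]$. For a tile $Q$, let $V_Q$ be the set of vertices with position in $Q$. Let $V_Q^+$ be the set of vertices with position in $Q$ or in one of the eight surrounding tiles.

For each tile $Q$, a sweep computes sets $P_Q,A_Q\subseteq N[V_Q^+]$ that minimize $w(P_Q)$, subject to two conditions: $A_Q$ is scattered, and $P_Q\cup A_Q$ dominates $V_Q^+$. Only $O(n)$ tiles have $V_Q^+\neq\emptyset$.

A *move* at $t\in S$ is a pair of sets $X\subseteq S\cap B(t,10)$ and $Y\subseteq B(t,10)$ such that every vertex of $N[X]$ is within two hops of $Y\cup(S\setminus X)$. Its *gain* is $w(X)-w(Y)$. Let $\Lambda$ be the set of vertices $t\in S$ that have a move of gain at least $\gamma w(t)/2$.

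Put $E=\Lambda\cup\bigcup_QP_Q$. A vertex $t\in S$ is *clean* if
$$w\bigl(E\cap B(t,10)\bigr)<w(t)/4.$$
In particular, a clean vertex has positive weight and does not belong to $E$.

**Lemma 4.1.** *The set $S\setminus\Lambda$ is scattered, and $\sum_Qw(P_Q)\le25\,w(\Lambda)$. The vertices of $S$ that are not clean have total weight at most $104M\,w(\Lambda)$.*

*Proof.* If $t\in S$ is not light, it has a neighbor $u$ with $w(u)<w(t)/(1+\gamma)$. The move $(\{t\},\{u\})$ shows that $t\in\Lambda$.

If a light vertex $v$ has two neighbors $t,t'\in S$, the move $(\{t,t'\},\{v\})$ has gain at least
$$w(t)+w(t')-(1+\gamma)\min\{w(t),w(t')\}\ge(1-\gamma)w(t).$$
Again $t\in\Lambda$. This proves that $S\setminus\Lambda$ is scattered.

It follows that $\Lambda$ and $S\setminus\Lambda$, restricted to $N[V_Q^+]$, form a feasible choice for $P_Q$ and $A_Q$. Thus $w(P_Q)\le w(\Lambda\cap N[V_Q^+])$. Each vertex lies in $N[V_Q^+]$ for at most 25 tiles, which gives the second statement and $w(E)\le26\,w(\Lambda)$.

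Finally, the vertices that are not clean weigh at most $4\sum_{t\in S}w(E\cap B(t,10))\le4M\,w(E)$. ∎

### 4.3 Reconciling two anchor sets

Suppose a center of $S$ has a neighbor in $A_Q$ and a neighbor in $A_{Q'}$. We want to send both neighbors to the same subproblem, without knowing $S$. To this end, we give each of them a nearby *reference* vertex, and prove that the references agree when the center is clean.

Fix total orders on the tiles, on the vertices, and on the sets of vertices. For tiles $Q<Q'$, write $A=A_Q$ and $A'=A_{Q'}$. Let $\Gamma$ be the bipartite graph on disjoint copies of $A$ and $A'$ in which $a\in A$ is joined to $b\in A'$ if they have a common light neighbor in $G$. Such a neighbor is a *witness* of the edge. We write $\Gamma(K)$ for the neighborhood of $K$ in $\Gamma$.

A nonempty set $K\subseteq A'$ is *tight* if:

- any two of its vertices are within four hops in $G$;
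- $|\Gamma(K)|=|K|$;
- $K\cup\Gamma(K)$ induces a connected subgraph of $\Gamma$.

References with respect to $\{Q,Q'\}$ are defined as follows. The reference of $b\in A'$ is the first vertex of the first tight set containing $b$. The reference of $a\in A$ is the first vertex of the first tight set $K$ with $a\in\Gamma(K)$. If there is no such set, the vertex is its own reference. A vertex is within six hops of its reference, which can be found by enumerating constantly many sets.

**Lemma 4.2.** *Let $t\in S$ be clean, with $B(t,10)\subseteq V_Q^+\cap V_{Q'}^+$. If $a\in A$ and $b\in A'$ are neighbors of $t$, then they have the same reference with respect to $\{Q,Q'\}$.*

*Proof.* By Lemma 4.1, $t$ is light. Let $U$ be the set of vertices joined to $t$ by a path of light vertices inside $B(t,10)$. The weights of adjacent light vertices differ by a factor of at most $1+\gamma$, and $(1+\gamma)^M\le1+1/(8M)$. Therefore
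$$\Bigl(1-\frac1{8M}\Bigr)w(t)\le w(u)\le\Bigl(1+\frac1{8M}\Bigr)w(t)\qquad\text{for all }u\in U.\tag{1}$$

We first establish the following property.

> $(*)$ Every $u\in U\cap B(t,9)$ has exactly one neighbor in each of $A$, $A'$ and $S$, and these neighbors belong to $U$.

Since $u$ is light, each of its neighbors weighs at least $w(u)/(1+\gamma)>w(t)/4$. Since $t$ is clean, none of them is in $E$. Each of the sets $P_Q\cup A$, $P_{Q'}\cup A'$ and $S$ dominates $u$. Hence $u$ has a neighbor in each of the scattered sets $A$, $A'$ and $S\setminus\Lambda$, and none in $\Lambda$. These neighbors are unique and light, which proves $(*)$.

For $y\in A'\cap U\cap B(t,7)$, let $\sigma(y)$ be the neighbor of $y$ in $S$, and let $\mu(y)$ be the neighbor of $\sigma(y)$ in $A$. By $(*)$, both maps are well defined and injective. Moreover, $\mu(y)\in\Gamma(y)$ with witness $\sigma(y)$, and $\mu(b)=a$.

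**Step 1: for every tight set $K$, we have $a\in\Gamma(K)$ if and only if $b\in K$.**

If $b\in K$, then $a\in\Gamma(K)$, with witness $t$. Conversely, suppose $a\in\Gamma(K)$. Some vertex of $K$ is within three hops of $t$, so $K\subseteq B(t,7)$. The set $\Gamma(K)$ and all witnesses of edges at $K$ then lie in $B(t,9)$.

All these vertices are light, $K\cup\Gamma(K)$ is connected, and $a\in U$. Hence $K\subseteq U$. So $\mu$ maps $K$ injectively into $\Gamma(K)$, and by tightness it maps $K$ onto $\Gamma(K)$. Since $\mu$ is injective and $\mu(b)=a$, we get $b\in K$.

**Step 2: some tight set contains $b$.**

We grow a set $K\subseteq A'\cap U\cap B(a,2)$, starting from $K=\{b\}$. We maintain that every vertex of $K$ is the end of a *chain*: a sequence $b=b_0,b_1,\dots,b_r$ of distinct vertices of $K$ with $\mu(b_j)\in\Gamma(b_{j-1})$ for $1\le j\le r$. The chains make $K\cup\Gamma(K)$ connected. So if $\Gamma(K)=\mu(K)$, then $K$ is tight and we stop.

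Otherwise, choose $a^*\in\Gamma(K)\setminus\mu(K)$. Since $K\subseteq U\cap B(t,3)$, we have $a^*\in U\cap B(t,5)$. Two applications of $(*)$ give a vertex $y\in A'\cap U\cap B(t,7)$ with $\mu(y)=a^*$. Then $y\notin K$, and there is a chain $b_0,\dots,b_r$ in $K\cup\{y\}$ with $b_r=y$. We can add $y$ to $K$ once we show that $y\in B(a,2)$.

Suppose that $y\notin B(a,2)$. Put $t_j=\sigma(b_j)$ and $a_j=\mu(b_j)$, so that $a_0=a$. For $1\le j\le r$, let $v_j\in U$ be a witness of the edge between $a_j$ and $b_{j-1}$. Define
$$X=\{t_0,\dots,t_r\},\qquad Y=\{v_1,\dots,v_r\}\cup\bigl(E\cap B(t,10)\bigr),$$
and let $T=Y\cup(S\setminus X)$. We claim that $(X,Y)$ is a move at $t$.

By $(*)$, the only vertices of $A$ dominated by $X$ are $a_0,\dots,a_r$, and the only vertices of $A'$ dominated by $X$ are $b_0,\dots,b_r$. Each $v_j$ dominates both $a_j$ and $b_{j-1}$. Since $S$ dominates $G$, the set $T$ dominates $A\setminus\{a\}$ and $A'\setminus\{y\}$.

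Now let $x\in N[X]$, so that $x\in B(t,9)$. If $x$ has a neighbor in $E$, that neighbor belongs to $Y$. Otherwise $x$ has a neighbor in $A$ and a neighbor in $A'$. It cannot be a neighbor of both $a$ and $y$, because these are more than two hops apart. Hence $x$ has a neighbor dominated by $T$. In both cases $x$ is within two hops of $T$, which proves the claim.

The vertices $t_j$ are distinct, so $r+1\le M$. By (1) and the cleanness of $t$, the gain of the move is at least
$$\Bigl(1-\frac{2r+1}{8M}-\frac14\Bigr)w(t)\ge\frac{w(t)}2.$$
Thus $t\in\Lambda$, which contradicts cleanness. So $y\in B(a,2)$, and the process continues until it reaches a tight set.

By Steps 1 and 2, the references of $a$ and $b$ are selected by the same rule from the same nonempty family of tight sets. They are therefore equal. ∎

### 4.4 The algorithm

The algorithm computes all pairs $(P_Q,A_Q)$. It then tries each shift $s\in\{0,\dots,L-1\}$ as follows, and returns the output of least weight.

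1. The tile with indices $(i,j)$ is a *wall* if $i\equiv s$ or $j\equiv s\pmod L$. Cut $\mathbb Z^2$ along the midlines of the walls, that is, along the lines $x=30i+14.5$ and $y=30j+14.5$ with $i,j\equiv s\pmod L$. The resulting squares are the *rooms*.
2. Every vertex whose position is not in a wall is a *client*. A client is its own reference.
3. For every wall $Q$ and every $a\in A_Q\cap N[V_Q]$, the pair $(Q,a)$ is an *anchor* located at $a$. If exactly one tile $Q'\ne Q$ is within distance 3 of $\varphi(a)$, the anchor takes the reference of $a\in A_Q$ with respect to $\{Q,Q'\}$. Otherwise its reference is $a$.
4. Clients and anchors are *demands*. Assign each demand to the room containing the position of its reference.
5. For each room $F$, use a sweep to find a minimum-weight vertex set $T_F$ within one hop of every anchor assigned to $F$, and within two hops of every client assigned to $F$. Only vertices with position within distance 8 of $F$ are relevant.
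6. Output the union of all sets $T_F$ and of the sets $P_Q$ for all walls $Q$.

For a room $F$, let $S_F$ consist of the vertices of $S$ that are neighbors of a demand assigned to $F$. Since $S$ dominates $G$, the set $S_F$ is feasible for the problem in Step 5.

**Lemma 4.3.** *Every $t\in S$ belongs to at most four sets $S_F$. If it belongs to more than one, then its position lies in a wall and $t$ is not clean.*

*Proof.* The demands neighboring $t$ have their references within seven hops of $t$. This gives the first statement.

Suppose that two of these demands are assigned to different rooms. By symmetry, assume that a cut line $x=30i+14.5$ separates their references. The first coordinate of $\varphi(t)$ then lies in $[30i+8,30i+21]$. So the square of radius 4 around $\varphi(t)$ meets at most two tiles, and only walls. In particular, $\varphi(t)$ lies in a wall, and the two demands are anchors $(Q,a)$ and $(Q',b)$.

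Assume that $t$ is clean, and hence light. Since $A_Q$ is scattered and the anchors are distinct, $Q\ne Q'$. Both tiles are within distance 2 of $\varphi(t)$. They are therefore exactly the tiles within distance 3 of $\varphi(a)$, and exactly those within distance 3 of $\varphi(b)$. Thus both anchors take their references with respect to $\{Q,Q'\}$.

We also have $B(t,10)\subseteq V_Q^+\cap V_{Q'}^+$. By Lemma 4.2 the two references coincide, a contradiction. ∎

**Theorem 4.4.** *In a fixed normed space of dimension at most three, the algorithm runs in polynomial time and linear space, and returns a $(2+3\epsilon)R$-cover of weight at most $\omega(R)$.*

*Proof.* The graph $G$ has bounded degree, and there are constantly many shifts. Each vertex takes part in constantly many sweeps. This gives the time and space bounds.

Every client is within two hops of the output. A vertex of $V_Q$, for a wall $Q$, has a neighbor in $P_Q$ or in $A_Q\cap N[V_Q]$. In the second case that neighbor is an anchor, and is within one hop of the output. So every shift gives a $(2+3\epsilon)R$-cover.

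To bound the weight, choose the shift uniformly at random. A given tile is a wall with probability at most $2/L$. By Lemmas 4.1 and 4.3,
$$\mathbb E\Bigl[\sum_{Q\text{ wall}}w(P_Q)+\sum_Fw(S_F)\Bigr]\le w(S)+\frac2L(25+3\cdot104M)\,w(\Lambda)\le w(S)+\frac{674M}L\,w(\Lambda).\tag{2}$$

We now improve the sets $S_F$. Repeatedly select a heaviest remaining vertex of $\Lambda$, and discard all vertices within 23 hops of it. Balls of radius 30 have at most $M^3$ vertices, so the selected set $\Lambda'$ satisfies $w(\Lambda')\ge w(\Lambda)/M^3$.

Call $t\in\Lambda'$ *active* if neither its tile nor any of the eight surrounding tiles is a wall. This has probability at least $1-6/L\ge1/2$. For an active $t$, all vertices of $B(t,30)$ are clients of a single room $F$. Hence $S\cap B(t,30)\subseteq S_F$, and no anchor is located in $B(t,11)$.

For each active $t$, take a move $(X,Y)$ at $t$ of gain at least $\gamma w(t)/2$, and replace $X$ by $Y$ in $S_F$. Different moves remove disjoint sets, and no neighbor of an anchor is removed. A client in $N[X]$ is within two hops of $Y$ or of a vertex of $(S\setminus X)\cap B(t,13)$. Such a vertex belongs to $S_F$. No other move removes it, because the vertices of $\Lambda'$ are at least 24 hops apart. The modified sets are therefore still feasible in Step 5.

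The expected total gain is at least
$$\frac12\cdot\frac\gamma2\cdot\frac{w(\Lambda)}{M^3}=\frac{w(\Lambda)}{64M^5}.$$
Since $L=2^{16}M^6$, this is at least the excess term $674M\,w(\Lambda)/L$ in (2). The sets $T_F$ are optimal, so the output has expected weight at most $w(S)$. Some shift attains this bound. ∎

## 5 Approximation thresholds for the RKC problem

**Theorem 5.1.** *Fix $\epsilon>0$ and an integer $z\ge0$. There is a deterministic polynomial-time $(2+\epsilon)$-approximation for RKC and RKCM with $z$ outliers on planar instances, and in every fixed normed space of dimension at most three. In the normed case, the algorithm uses linear space.*

*Proof.* Enumerate all sets $Z\subseteq V$ of at most $z$ points, and all distances $R$ between two points of $V$. For each choice, apply Theorem 3.3 or Theorem 4.4 to $V\setminus Z$, with accuracy $\min\{\epsilon/3,1/2\}$. Also consider $V\setminus Z$ itself as a candidate. Return a feasible candidate of least cost.

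Let $S^*$ be an optimal solution, of cost $r^*$, and let $Z$ be the set of points farther than $r^*$ from $S^*$. Multiplicities are positive integers, so $|Z|\le z$. If $r^*=0$, then $V\setminus Z=S^*$ is a candidate. Otherwise $S^*$ is an $r^*$-cover of $V\setminus Z$. The run with this $Z$ and $R=r^*$ then returns a set of weight at most $w(S^*)\le1$ and cost at most $(2+\epsilon)r^*$. ∎

The first part of the next theorem is classical. The second adapts the parity argument behind the hardness of $k$-supplier [11, 16].

**Theorem 5.2.** *Consider planar instances or instances in the $\ell_1$ plane, and let $\epsilon>0$. Unless $P=NP$:*

1. *KC has no polynomial-time $(2-\epsilon)$-approximation;*
2. *RKC, with $z$ part of the input, has no polynomial-time $(3-\epsilon)$-approximation.*

*Proof.* Deciding whether an induced subgraph of the integer grid has a dominating set of size $k$ is NP-hard [6]. Give every vertex weight $1/k$. In the $\ell_1$ metric, the optimal cost is at most 1 on yes-instances and at least 2 on no-instances. The same holds in the graph metric, after joining any components by long edges. This proves the first part.

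For the second part, start from vertex cover in planar graphs of maximum degree 3, which is NP-hard [14]. Draw the graph on a grid of polynomial size, with its edges as internally disjoint grid paths [20], and scale the drawing by 8. In each edge choose one scaled unit segment, say from $(0,0)$ to $(8,0)$ in local coordinates. Replace its point $(4,0)$ by the detour $(3,1),(4,1),(5,1)$.

The drawing is now an induced subgraph of the grid, and each original edge has length $2\ell$ for some odd $\ell$. Call a lattice point of the drawing *even* or *odd* according to the sum of its coordinates. The even points are the vertices of a graph $H$, and the odd points represent its edges. The graph $H$ arises by subdividing each original edge an even number of times. Two subdivisions of an edge increase the vertex cover number by exactly one. Hence it is NP-hard to decide whether $H$ has a vertex cover of a given size $k$. We may assume that some two odd points are at $\ell_1$ distance at least 8.

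Give each even point weight $1/k$, and let $z$ be the number of even points. Replace each odd point by $z+1$ points of weight 1 within a small distance $\delta$ of it. In the graph metric, attach these points by pendant edges.

A vertex cover of size $k$ gives a solution of cost at most $1+\delta$, because all even points may be ignored. Conversely, a solution of cost less than $3-\delta$ covers at least one copy of every odd point. It therefore has more than one center, so it consists of at most $k$ even points. Each odd point is at distance less than 3 from one of them. By parity this distance is 1, so the centers form a vertex cover of $H$. The gap $(3-\delta)/(1+\delta)$ tends to 3 as $\delta\to0$. ∎

The $\ell_1$ and $\ell_\infty$ planes are isometric, so Theorem 5.2 applies to both norms in every dimension of at least two.

## 6 Big Data implementations

We use the following reduction from [19, Sections 4 and 5]. Let $V$ have doubling dimension $D$, let $k$ be the least cardinality of an optimal RKC solution, and let $\epsilon\in(0,1)$. Suppose that an $\alpha$-approximation for RKCM is available on subsets of $V$. Put $\tau=(k+z)(c/\epsilon)^D$ for a suitable $c=O(\alpha^2)$.

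Then an $(\alpha+\epsilon)$-approximation for RKC can be computed in $O(\log\tau)$ MapReduce rounds, with local memory $O(\sqrt{n\tau})$ and linear aggregate memory. It can also be computed in $O(\log\tau)$ Streaming passes with working memory $O(\tau)$. These bounds exclude the workspace of the RKCM algorithm, which is run on coresets held in memory. The value of $k$ need not be known.

A normed space of dimension at most three has constant doubling dimension, and the algorithm of Theorem 5.1 uses linear workspace there. We obtain the following.

**Corollary 6.1.** *Fix $\epsilon>0$, an integer $z\ge0$, and a normed space of dimension at most three. A $(2+\epsilon)$-approximate RKC solution can be computed with polynomial total work:*

- *in $O(1+\log k)$ MapReduce rounds, with local memory $O(\sqrt{nk})$ and aggregate memory $O(n)$;*
- *in $O(1+\log k)$ Streaming passes, with working memory $O(k)$.*

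In these spaces, this improves the ratio $3+\epsilon$ of [19] with the same asymptotic rounds, passes and memory. For unrestricted $z$, Theorem 5.2 shows that their ratio is essentially optimal in polynomial time, even in constant doubling dimension.

## 7 Concluding remarks

We have not settled KC in all doubling metrics. The proof of Section 4 relies on the fact that at most two anchor sets meet at any point of a cut. In higher dimensions three or more can meet, and the bipartite matching argument of Lemma 4.2 no longer applies. Whether ratio $2+\epsilon$ is achievable in $\ell_\infty^D$ for every constant $D$ remains open.

The constants in our algorithms are large, and we have not tried to optimize them. It would also be interesting to remove the term $\epsilon$ in planar graphs, and to extend the result to all proper minor-closed classes.
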